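\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Skew}{\mathbf{Skew}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
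\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}

\title{The Exponential on Linear Spaces of Skew-Symmetric Matrices:\\ When It Has a Global Inverse Almost Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logarithm of a rotation is usually singled out by a norm bound or by a nearby reference matrix. We determine when linear structure alone singles it out. For every real linear space $\V$ of skew-symmetric or skew-Hermitian matrices and almost every $A\in\V$, we find all $B\in\V$ with $\exp(B)=\exp(A)$. Either $B=A$ is the only solution for almost every $A$, or there are infinitely many solutions for every $A$. The second case requires a summand of $\V$ that commutes with its orthogonal complement and is of one of three kinds: abelian, isospectral up to scaling, or built from representations of an irreducible compact symmetric space of rank at least two. An explicit lattice in these summands decides between the two cases. When there is no such summand, the inverse is stable at almost every $A$, with a loss that is polynomial in $\|B\|$. The proof attaches a holonomy group to $\V$ and combines the theorem of Simons with a presentation of loop algebras. As consequences, any $1\le d\le n-2$ independent homogeneous linear constraints on skew-symmetric matrices of order $n\ge5$ make the logarithm unique almost everywhere, and necessary and sufficient conditions for such uniqueness are obtained for skew-symmetric sparsity patterns and for Hamiltonians spanned by Pauli strings.
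\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Skew_n$ and $\fu_n\supset\Skew_n$ be the real vector spaces of real skew-symmetric and of skew-Hermitian $n\times n$ matrices. Recovering $A$ from $Q=\exp(A)$ is ambiguous, since a multiple of $2\pi$ can be added to any rotation angle of $A$. The principal logarithm removes the ambiguity by assuming $\|A\|_2<\pi$. The nearby logarithm of Deng, Absil, Gallivan and Huang~\cite{DAGH} removes it by assuming that an approximation of $A$ is known.

Often the available information is of a different type: $A$ lies in a known linear space $\V$. The generators of geodesics on Stiefel and Grassmann manifolds have zero blocks~\cite{EAS}, the generator of a network has a sparsity pattern, and a quantum Hamiltonian is a combination of known interactions with unknown coefficients. The relevant object is then the fiber
\begin{equation}\label{eq:fiber}
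\F(A):=\{B\in\V:\exp(B)=\exp(A)\},\qquad A\in\V\subset\fu_n,
\end{equation}
where no bound is imposed on $A$ or $B$. The exponential is called \emph{generically injective} on $\V$ if $\F(A)=\{A\}$ for Lebesgue almost every $A\in\V$.

Counting constraints does not decide this property. For $n\ge5$, setting a single entry of $A\in\Skew_n$ above the diagonal to zero turns out to give generic injectivity, whereas setting a whole row to zero does not. This paper gives a necessary and sufficient condition that applies to every $\V\subset\fu_n$. Since compact Lie groups embed in unitary groups, it covers all linear subspaces of their Lie algebras.

\subsection{Related Work}

The unconstrained problem is well understood. Dolcetti and Pertici~\cite{DP} describe all skew-symmetric logarithms of a special orthogonal matrix. In~\cite{DAGH}, the singular set of $\exp$ on $\Skew_n$ is determined, a matrix outside that set is shown to be at spectral distance at least $2\pi$ from the rest of its fiber, and a local inverse is built on this separation. That paper also points out that restricting $\exp$ from all real matrices to $\Skew_n$ changes the condition for local invertibility. The question studied here is the global counterpart of this observation, for an arbitrary linear restriction.

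For general real matrices, the ambiguity of the logarithm is known as aliasing~\cite{Phillips,HS}. Phillips~\cite{Phillips} proposed to remove it by linear restrictions, and he and Blevins~\cite{Blevins} gave sufficient rank conditions that involve about $n/2$ or more restrictions. The elementary parametrization of a fiber in Lemma~\ref{lem:proj} is of the kind used there. In quantum physics, Qi and Ranard~\cite{QR} recover generic local Hamiltonians, up to scale, from an eigenstate. These works give sufficient conditions for recovery and do not describe the spaces on which it fails.

Two tools are borrowed from geometry. Olmos~\cite{Olmos90} applied the holonomy theorem of Simons~\cite{Simons} to a curvature tensor formed from commutators of shape operators, and the tensor~\eqref{eq:R} below is his construction with $\V$ in place of those operators. Lemma~\ref{lem:quadratic} is deduced from the homology theorem of Garland and Lepowsky~\cite{GL}; its group case is familiar from Drinfeld's presentation of current algebras. What links these tools to~\eqref{eq:fiber} is that a persistent difference $B-A$ is the gradient of a function invariant under the holonomy group.

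\subsection{Contributions}

Every $\V\subset\fu_n$ is the orthogonal sum of its center $\V_0=\{X\in\V:[X,\V]=0\}$ and of mutually commuting indecomposable \emph{factors}. A factor is \emph{exceptional} if all its unit-norm elements have the same spectrum, or if it comes from a symmetric space of higher rank as in Definition~\ref{def:exc}. Let $\E$ be the sum of $\V_0$ and the exceptional factors. The results are as follows.
\begin{enumerate}
\item For almost every $A\in\V$, the centralizer $\fa$ of $A$ in $\E$ is abelian and
\[
\F(A)=A+\{K\in\fa:\exp(K)=I\}.
\]
Up to conjugation, the lattice on the right does not depend on $A$. The exponential is generically injective exactly when this lattice is zero, and otherwise every fiber is infinite (Theorem~\ref{thm:main}).
\item If $\E=0$, then for almost every $A$ there are $c,\kappa>0$ such that $\|\exp(B)-\exp(A)\|\ge c(1+\|B\|)^{-\kappa}\|B-A\|$ for all $B\in\V$ (Theorem~\ref{thm:stable}).
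\item The criterion is made explicit for spaces that generate a simple Lie algebra, for subspaces of $\Skew_n$ of small codimension, for skew-symmetric sparsity patterns, and for spans of Pauli strings (Section~\ref{sec:appl}). For instance, a sparsity pattern gives generic injectivity if and only if no component of its graph with at least one edge is complete or complete bipartite.
\end{enumerate}
The isospectral spaces enter through their defining property and are not listed individually. The results concern uniqueness and conditioning, and no efficient algorithm for the inverse is claimed.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects background. Section~\ref{sec:hol} introduces the holonomy group of a linear space and proves a rigidity theorem for its factors. The fibers and the stability of the inverse are treated in Section~\ref{sec:inverse}, and concrete structures in Section~\ref{sec:appl}.

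\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $\V$ is a real subspace of $\fu_n$, with the inner product $\langle X,Y\rangle=-\tr(XY)$ and the Frobenius norm $\|\cdot\|$. The identity $\langle[Z,X],Y\rangle=\langle Z,[X,Y]\rangle$ is used repeatedly. The span of all commutators of elements of a subspace $\W$ is written $[\W,\W]$, and $\W$ is a \emph{Lie triple system} if $[[\W,\W],\W]\subset\W$. Spectra are counted with multiplicity.

\subsection{Adjoint Orbits}

A Lie subalgebra $\fl\subset\fu_n$ is the orthogonal sum of its center and of compact simple ideals. The group $L$ generated by $\exp(\fl)$ acts on $\fl$ by conjugation. Its orbits are compact, and the central component is constant on each of them.

\begin{lemma}\label{lem:orbit}
A connected subset of $\fl$ whose elements all have the same spectrum lies in a single $L$-orbit.
\end{lemma}
\begin{proof}
Every orbit meets a fixed maximal abelian subalgebra of $\fl$. The matrices of that subalgebra are simultaneously diagonalizable, so only finitely many of them have the given spectrum. The subset therefore lies in a finite union of disjoint compact orbits.
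\end{proof}

\subsection{Spectral Projectors}

Let $m$ be the largest number of distinct eigenvalues of an element of $\V$, and let $\U\subset\V$ be the set where it is attained. The number of distinct eigenvalues of $X$ is the rank of the family $I,X,\dots,X^{n-1}$, so $\U$ is the complement of a proper algebraic subset. For $X\in\U$, write
\[
X=\im\sum_{j=1}^m\lambda_j(X)P_j(X),\qquad\lambda_1(X)<\dots<\lambda_m(X),
\]
with the spectral projectors $P_j(X)$. Eigenvalues cannot split on $\U$. Hence $\lambda_j$ and $P_j$ are real analytic there, and $n_j=\tr P_j$ is locally constant. For $k\in\R^m$, define
\begin{equation}\label{eq:K}
K_k(X):=2\pi\im\sum_{j=1}^mk_jP_j(X)\in\fu_n .
\end{equation}
A matrix is \emph{nonresonant} if no two of its eigenvalues differ by a nonzero element of $2\pi\im\Z$. Each ray contains only countably many resonant matrices, so almost every element of $\V$ is nonresonant.

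\begin{lemma}\label{lem:proj}
Let $A\in\U$, and evaluate $P_j$ and $d\lambda_j$ at $A$. Then
\begin{equation}\label{eq:pert}
P_jYP_j=\im\,d\lambda_j(Y)P_j\qquad\text{for all }Y\in\V .
\end{equation}
Every $Y\in\V$ that commutes with $A$ is a linear combination of the $P_j$. If $A$ is nonresonant, then
\[
\F(A)=\{A+K_k(A):k\in\Z^m,\ K_k(A)\in\V\}.
\]
\end{lemma}
\begin{proof}
Differentiate $XP_j(X)=\im\lambda_j(X)P_j(X)$ at $A$ along $Y$ and multiply by $P_j$ on the left to obtain~\eqref{eq:pert}. If $[Y,A]=0$, then $Y=\sum_jP_jYP_j$, which gives the second claim. If $A$ is nonresonant, the $P_j$ are also the spectral projectors of $\exp(A)$. Any $B\in\F(A)$ commutes with $\exp(B)=\exp(A)$, and hence with $A$. Thus $B-A$ is a combination of the $P_j$ and $\exp(B-A)=I$, that is, $B-A=K_k(A)$ with $k\in\Z^m$. The reverse inclusion is clear.
\end{proof}

\subsection{Symmetric Pairs and Holonomy Systems}

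An \emph{irreducible compact symmetric pair} is a compact semisimple Lie algebra $\fg=\fk\oplus\fp$, split into the $+1$ and $-1$ eigenspaces of an involution, such that $\fk$ acts faithfully and irreducibly on $\fp$. The following facts are standard~\cite{Helgason}. One has $[\fp,\fp]=\fk$ and $[\fk,\fp]=\fp$. Either $\fg$ is simple, or $\fg=\fs\oplus\fs$ with $\fs$ simple and the involution exchanges the summands (the \emph{group case}). The maximal abelian subspaces of $\fp$ are conjugate under the connected isotropy group, and the centralizer in $\fp$ of almost every element of $\fp$ is one of them. Their dimension is the \emph{rank}. It equals one exactly when the isotropy group is transitive on the unit sphere of $\fp$.

An \emph{algebraic curvature tensor} on a Euclidean space $\W$ is an antisymmetric bilinear map $R:\W\times\W\to\mathfrak{so}(\W)$ with $R(x,y)z+R(y,z)x+R(z,x)y=0$.

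\begin{theorem}[Simons~\cite{Simons}; see also~\cite{Olmos05}]\label{thm:simons}
Let $H$ be a compact connected group of orthogonal maps that acts irreducibly on $\W$ and is not transitive on the unit sphere. Then every algebraic curvature tensor $R$ with values in the Lie algebra of $H$ is invariant: $R(hx,hy)=hR(x,y)h^{-1}$ for all $h\in H$.
\end{theorem}

A connected Lie subgroup of an orthogonal group that acts irreducibly is automatically compact~\cite[Appendix~5]{KN}.

\section{The Holonomy of a Linear Space}\label{sec:hol}

The commutators of $\V$ define a group of orthogonal transformations of $\V$. In general, these transformations change the spectrum of a matrix. This section shows that a factor on which they preserve the spectrum of even one nonzero matrix has a very special form.

\subsection{Splitting into Factors}

Let $\Pi$ be the orthogonal projection of $\fu_n$ onto $\V$. For $Z\in\fu_n$, define $T_Z\in\mathfrak{so}(\V)$ by $T_ZX=\Pi[Z,X]$, so that
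\begin{equation}\label{eq:T}
\langle T_ZX,Y\rangle=\langle Z,[X,Y]\rangle,\qquad X,Y\in\V .
\end{equation}
The map $Z\mapsto T_Z$ is injective on $[\V,\V]$ and vanishes on its orthogonal complement. Let $\fh\subset\mathfrak{so}(\V)$ be the Lie algebra generated by all $T_Z$. The corresponding connected group $H$ is the \emph{holonomy group} of $\V$. By the Jacobi identity,
\begin{equation}\label{eq:R}
R(X,Y):=T_{[X,Y]}
\end{equation}
is an algebraic curvature tensor with values in $\fh$. It satisfies $\langle R(X,Y)X',Y'\rangle=\langle[X,Y],[X',Y']\rangle$.

\begin{proposition}\label{prop:split}
There is an orthogonal decomposition
\[
\V=\V_0\oplus\V_1\oplus\dots\oplus\V_s,
\]
unique up to order, in which $\V_0$ is the center of $\V$ and $H$ acts irreducibly and nontrivially on each of the \emph{factors} $\V_1,\dots,\V_s$. Different summands commute, and the spaces $[\V_j,\V_j]$ are mutually orthogonal. Moreover, $H=H_1\times\dots\times H_s$, where $H_j$ is the holonomy group of $\V_j$ and fixes the other summands.
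\end{proposition}
\begin{proof}
By~\eqref{eq:T}, the fixed space of $H$ is $\V_0$. Split its orthogonal complement into irreducible subspaces. If $X$ and $Y$ lie in different summands, then
\[
\|[X,Y]\|^2=\langle T_{[X,Y]}X,Y\rangle=0 .
\]
Hence $[\V,\V]=\sum_j[\V_j,\V_j]$. An element $Z\in[\V_j,\V_j]$ commutes with $\V_l$ for $l\ne j$, so it is orthogonal to $[\V_l,\V_l]$ and $T_Z$ vanishes on $\V_l$. This gives the product structure of $H$. The factors are pairwise inequivalent representations of $H$, because their kernels differ. Uniqueness follows.
\end{proof}

Conversely, by~\eqref{eq:T}, any orthogonal splitting of $\V$ into mutually commuting subspaces is $H$-invariant. The factors therefore form the finest such splitting of the orthogonal complement of $\V_0$.

\subsection{Exceptional Factors}

\begin{definition}\label{def:exc}
Let $\W\subset\fu_n$ be a subspace.
\begin{enumerate}[(i)]
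\item $\W$ is \emph{isospectral} if $\dim\W\ge2$ and all its elements of norm one have the same spectrum.
\item $\W$ is a \emph{weighted triple system} if
\begin{equation}\label{eq:weighted}
\W=\{a_1\rho_1(x)+\dots+a_q\rho_q(x):x\in\fp\},
\end{equation}
where $\fg=\fk\oplus\fp$ is an irreducible compact symmetric pair of rank at least two, $q\ge1$, the weights $a_j$ are positive, and $\rho_j:\fg\to\fu_n$ are nonzero homomorphisms with mutually commuting images.
\end{enumerate}
A factor of $\V$ is \emph{exceptional} if it is of type (i) or (ii). The \emph{exceptional part} $\E$ of $\V$ is the sum of $\V_0$ and all exceptional factors. A \emph{flat} of a subspace is a maximal subspace of it that consists of mutually commuting matrices.
\end{definition}

The space $\Skew_n$ with $n\ge5$ is of type (ii) with $q=1$. The space $\{\diag(X,2X):X\in\Skew_n\}$ is also of type (ii), but it is not a Lie triple system. Examples of type (i) are spans of anticommuting orthogonal complex structures and the space of the maps $y\mapsto v\times y$ given by the cross product of $\R^7$. Spaces of type (i) also occur in the study of nilmanifolds~\cite{GM}.

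\begin{lemma}\label{lem:exc}
The group $H$ preserves the spectrum of every element of $\E$. Any two flats of $\E$ are unitarily conjugate. For almost every $A\in\V$, the centralizer of $A$ in $\E$ is a flat of $\E$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:split}, two elements of $\V$ commute if and only if their components in each factor commute. So the flats of $\E$ are the sums of $\V_0$ and of one flat from each exceptional factor, and centralizers split in the same way. Let $\W$ be an exceptional factor, $\fl$ the Lie algebra it generates, and $L$ the associated group. Since $L$ commutes with the other summands, it suffices to prove three statements: each holonomy orbit in $\W$ lies in an $L$-orbit, the flats of $\W$ are conjugate under $L$, and the centralizer in $\W$ of almost every element of $\W$ is a flat.

Let $\W$ be isospectral. Its unit sphere lies in one $L$-orbit by Lemma~\ref{lem:orbit}. Thus, if $X\in\W$ is nonzero and $Y\in\W$ is orthogonal to $X$, then $Y=[Z,X]$ for some $Z\in\fl$. If also $[X,Y]=0$, then $\|Y\|^2=\langle Z,[X,Y]\rangle=0$. The flats are therefore the lines, and the three statements follow.

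Let $\W=\varphi(\fp)$ with $\varphi=\sum_ja_j\rho_j$ as in~\eqref{eq:weighted}, and let $(\cdot,\cdot)$ be the negative of the Killing form of $\fg$. The images of the $\rho_j$ are semisimple and commute, so they are mutually orthogonal. By irreducibility, $\langle\rho_jx,\rho_jy\rangle=b_j(x,y)$ on $\fp$, and $b_j>0$ because $\fp$ generates $\fg$. Hence
\[
\langle\varphi x,\varphi y\rangle=\sum_ja_j^2b_j\,(x,y),\qquad
\langle[[\varphi x,\varphi y],\varphi z],\varphi w\rangle=\sum_ja_j^4b_j\,([[x,y],z],w).
\]
It follows that $\varphi$ is injective on $\fp$, that $\varphi x$ and $\varphi y$ commute exactly when $x$ and $y$ do, and that $\varphi$ identifies the isotropy group with the holonomy group of $\W$. For $u\in\fk$, the algebra $\fl$ contains $\sum_ja_j^{2l}\rho_j(u)$ for all $l\ge1$. By polynomial interpolation it contains $\hat u=\sum_j\rho_j(u)$. Since $[\hat u,\varphi x]=\varphi[u,x]$, the isotropy group acts on $\W$ by conjugations from $L$. The three statements now follow from the corresponding facts for $\fp$.
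\end{proof}

\subsection{Rigidity of the Factors}

For an irreducible compact symmetric pair, consider the graded Lie algebra
\[
\fn:=t\fp\oplus t^2\fk\oplus t^3\fp\oplus t^4\fk\oplus\cdots\subset\fg[t].
\]
It is generated by $t\fp$. In higher rank, all its relations follow from those of degree two.

\begin{lemma}\label{lem:quadratic}
Suppose that the rank is at least two. Let $\varphi:\fp\to\fl$ be a linear map into a real Lie algebra such that $\sum_i[x_i,y_i]=0$ implies $\sum_i[\varphi x_i,\varphi y_i]=0$ for all finite families $x_i,y_i\in\fp$. Then there is a homomorphism $\Phi:\fn\to\fl$ with $\Phi(tx)=\varphi(x)$ for all $x\in\fp$.
\end{lemma}
\begin{proof}
Write $\fn=\mathfrak f/\mathfrak r$, where $\mathfrak f$ is the free Lie algebra on $\fp$. The hypothesis says that the extension of $\varphi$ to $\mathfrak f$ vanishes on the degree-two part of $\mathfrak r$. By Hopf's formula, the second homology of $\fn$ is $\mathfrak r/[\mathfrak f,\mathfrak r]$. It is therefore enough to show that this homology is concentrated in degree two, which can be checked after complexification.

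If $\fg$ is simple, then by~\cite[Theorem~8.5 and Proposition~8.6]{Kac}, $\fn\otimes\C$ is the part of positive degree of an affine Kac--Moody algebra of type $X_N^{(e)}$ with $e\in\{1,2\}$. The simple roots $\alpha_i$ have nonnegative integer degrees $s_i$ with $e\sum_i\ell_is_i=2$, where $\ell_i$ are the labels in Tables Aff~1 and Aff~2 of~\cite{Kac}. The nodes with $s_i=0$ form the Dynkin diagram of $\fk$. Since $\fp\ne0$, all $s_i$ are $0$ or $1$. Call a node \emph{marked} if $s_i=1$. In the group case, $\fn\cong t\fs[t]$, which corresponds to the untwisted diagram of $\fs$ with only $\alpha_0$ marked.

The theorem of Garland and Lepowsky~\cite{GL} expresses the second homology as a sum of homogeneous pieces. There is one piece for each Weyl group element of length two whose two inversion roots have positive degree, and its degree is the sum of the degrees of those roots. The roots are $\alpha_i$ and $\alpha_j-\langle\alpha_j,\alpha_i^\vee\rangle\alpha_i$, with $i$ marked and $j\ne i$. The degree of the piece is thus
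\[
1+s_j+|\langle\alpha_j,\alpha_i^\vee\rangle| .
\]
It exceeds two only if two marked nodes are adjacent, or a marked node is adjacent to a longer root, or the diagram is $A_1^{(1)}$. Inspection of the two tables leaves the following cases.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Diagram & Marked nodes & Symmetric space\\
\hline
$A_1^{(1)}$ & $\alpha_0$ (group case) & $S^3$\\
$A_l^{(1)}$ & two adjacent nodes & $\C P^l$\\
$B_l^{(1)}$ & $\alpha_l$ & $S^{2l}$\\
$C_l^{(1)}$ & $\alpha_1$ or $\alpha_{l-1}$ & $\mathbb{H}P^{l-1}$\\
$D_{l+1}^{(2)}$ & $\alpha_0$ or $\alpha_l$ & $S^{2l+1}$\\
\hline
\end{tabular}
\end{center}
Indeed, a node adjacent to a longer root has label at least $3$ in $F_4^{(1)}$ and $G_2^{(1)}$, and label at least $2$ in the other twisted diagrams, so it cannot be marked. All the spaces listed have rank one.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\W$ be a factor of $\V$. Suppose that the spectrum is constant on the holonomy orbit of some nonzero $K\in\W$. Then $\W$ is exceptional. If, in addition, $\W$ generates a simple Lie algebra, then $\W$ is isospectral or a Lie triple system.
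\end{theorem}
\begin{proof}
We may assume $\V=\W$. If $H$ is transitive on the unit sphere, then $\W$ is isospectral. Assume that it is not. By Theorem~\ref{thm:simons}, the tensor~\eqref{eq:R} is $H$-invariant.

\emph{Step 1: a symmetric pair.} By invariance, the span $\fk$ of the operators $R(x,y)$ is a Lie algebra, so $\fk=\fh$. Let $\fp$ be a copy of $\W$. Following Cartan's construction, extend the bracket of $\fk$ to $\fg=\fk\oplus\fp$ by
\[
[u,x]_\fg=ux,\qquad[x,y]_\fg=R(x,y)\qquad(u\in\fk,\ x,y\in\fp).
\]
The Jacobi identity follows from the cyclic identity and the invariance of $R$. Give $\fk$ the inner product for which $Z\mapsto T_Z$ is an isometry from $[\W,\W]$. By~\eqref{eq:T} and the invariance of $R$, the resulting inner product on $\fg$ is ad-invariant. Since $\fk\neq0$ acts faithfully and irreducibly on $\fp$, the center of $\fg$ is zero. Thus $\fg=\fk\oplus\fp$ is an irreducible compact symmetric pair. Its rank is at least two because $H$ is not transitive.

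\emph{Step 2: a homomorphism from $\fn$.} Let $\fl=\mathfrak z\oplus\fl_1\oplus\dots\oplus\fl_q$ be the Lie algebra generated by $\W$, split into its center and its simple ideals. Here $q\ge1$ since $\W$ is not abelian. If $\sum_iR(x_i,y_i)=0$, then $\sum_i[x_i,y_i]=0$ in $\fu_n$, because $Z\mapsto T_Z$ is injective on $[\W,\W]$. Lemma~\ref{lem:quadratic} gives a surjective homomorphism $\Phi:\fn\to\fl$ with $\Phi(tx)=x$. Let $\Phi_j:\fn\to\fl_j$ be its components.

\emph{Step 3: each $\Phi_j$ is an evaluation.} If $\Phi_j(\xi)=0$, then $\Phi_j[t^2\xi,\eta]=\Phi_j[\xi,t^2\eta]=0$ for all $\eta\in\fn$. So $\Phi_j(t^2\xi)$ is central in $\fl_j$, and hence zero. Multiplication by $t^2$ thus descends to a linear map of $\fl_j$ that commutes with the adjoint action. Since $\fl_j\otimes\C$ is simple, this map is a real scalar $c_j$, and $\Phi_j$ factors through $\fn/(t^2-c_j)\fn$.

For $c_j=0$, this quotient is nilpotent. For $c_j<0$, it is the dual $\fk\oplus\im\fp$, which is simple and noncompact. Neither maps onto $\fl_j$. Hence $c_j=a_j^2$ with $a_j>0$, and evaluation at $t=a_j$ identifies the quotient with $\fg$. We obtain surjective homomorphisms $\rho_j:\fg\to\fl_j$ such that
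\begin{equation}\label{eq:twist}
x=\zeta(x)+a_1\rho_1(x)+\dots+a_q\rho_q(x),\qquad x\in\W,
\end{equation}
where $\zeta(x)$ is the component of $x$ in $\mathfrak z$.

\emph{Step 4: the central term vanishes.} By Lemma~\ref{lem:orbit}, $\zeta$ is constant on the orbit $HK$. The differences of elements of this orbit span a nonzero $H$-invariant subspace, which must be $\W$. Hence $\zeta=0$, and~\eqref{eq:twist} shows that $\W$ is a weighted triple system. If $\fl$ is simple, then $q=1$ and $\W=\rho_1(\fp)$ is a Lie triple system.
\end{proof}

\section{Structured Matrix Logarithm: A Global Inversion}\label{sec:inverse}

By Lemma~\ref{lem:proj}, the fibers are governed by the condition $K_k(A)\in\V$. This section relates that condition to the holonomy group, and then determines the generic fiber and the conditioning of the inverse.

\subsection{The Generic Fiber}

\begin{proposition}\label{prop:key}
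Let $k\in\R^m$ and $A\in\U$. If $K_k(X)\in\V$ for all $X$ in a neighborhood of $A$ in $\V$, then $K_k(A)\in\E$.
\end{proposition}
\begin{proof}
Near $A$, define $f(X)=2\pi\sum_jk_jn_j\lambda_j(X)$. Taking traces in~\eqref{eq:pert} gives $df_X(Y)=\langle K_k(X),Y\rangle$ for $Y\in\V$. Since $K_k(X)$ lies in $\V$, it is the gradient of $f$. For the same reason,~\eqref{eq:T} applies and yields
\[
df_X(T_ZX)=\langle T_ZX,K_k(X)\rangle=\langle Z,[X,K_k(X)]\rangle=0\qquad\text{for all }Z\in\fu_n .
\]
The vector fields that annihilate $f$ are closed under the Lie bracket, so $df_X(TX)=0$ for all $T\in\fh$. Thus $f(hX)=f(X)$ for $X$ near $A$ and $h\in H$ near the identity. Taking gradients gives
\[
K_k(hA)=hK,\qquad\text{where }K:=K_k(A).
\]
By~\eqref{eq:K}, the spectrum of the left-hand side does not depend on $h$. The characteristic polynomial of $hK$ is analytic in $h$ and $H$ is connected, so $hK$ has the spectrum of $K$ for every $h\in H$.

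Let $K'$ be the component of $K$ in a factor $\V_j$, and let $h\in H_j$. Then $hK=hK'+(K-K')$, and the two terms commute. Each eigenvalue of $hK'$ is therefore the difference of an eigenvalue of $K$ and an eigenvalue of $K-K'$. These differences form a finite set, so by continuity the spectrum is constant on $H_jK'$. By Theorem~\ref{thm:rigid}, either $K'=0$ or $\V_j$ is exceptional.
\end{proof}

For a flat $\fa$ of $\E$, the set
\[
\Lambda(\fa):=\{K\in\fa:\exp(K)=I\}
\]
is a discrete subgroup of $\fa$. By Lemma~\ref{lem:exc}, its rank does not depend on $\fa$. Denote this rank by $r(\V)$.

\begin{theorem}\label{thm:main}
Let $\V$ be any real subspace of $\fu_n$. For $A\in\V$, let $\fa$ be a flat of $\E$ that contains the component of $A$ in $\E$. Then $\F(A)\supset A+\Lambda(\fa)$. For almost every $A\in\V$, the flat $\fa$ is the centralizer of $A$ in $\E$, and
\[
\F(A)=A+\Lambda(\fa).
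\]
Consequently, $\exp$ is generically injective on $\V$ if and only if $r(\V)=0$, which holds in particular when $\E=0$. If $r(\V)>0$, then every fiber is infinite.
\end{theorem}
\begin{proof}
The flat $\fa$ commutes with $A$, which gives the inclusion.

For each $k\in\Z^m$ and each connected component of $\U$, the analytic map $X\mapsto K_k(X)-\Pi K_k(X)$ vanishes either identically or only on a null set. Remove from $\U$ the countably many null sets that arise in this way, the resonant matrices, and the null set excluded in Lemma~\ref{lem:exc}. Let $A$ be one of the remaining matrices. Its centralizer in $\E$ is a flat containing $\fa$, so it equals $\fa$.

Let $B\in\F(A)$. By Lemma~\ref{lem:proj}, $B-A=K_k(A)\in\V$ for some $k\in\Z^m$. By the choice of $A$, the map $K_k$ takes values in $\V$ on the whole component of $A$. Proposition~\ref{prop:key} gives $B-A\in\E$. Since $B-A$ commutes with $A$ and $\exp(B-A)=I$, it lies in $\Lambda(\fa)$.
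\end{proof}

The lattice is needed in the statement. For $\V=\{\diag(X,aX):X\in\Skew_n\}$ with $n\ge5$ and $a>0$, one has $\E=\V$. Here $r(\V)=\lfloor n/2\rfloor$ if $a$ is rational, and $r(\V)=0$ otherwise.

\subsection{Stability of the Inverse}

A lower bound on $\|\exp(B)-\exp(A)\|$ must deteriorate as $B$ grows. Indeed, Dirichlet's approximation theorem gives arbitrarily large $\tau$ with $\|\exp((1+\tau)A)-\exp(A)\|=O(\tau^{-1/m})$. When $\E=0$, the deterioration is only polynomial at almost every $A$.

\begin{theorem}\label{thm:stable}
Suppose that $\E=0$. For almost every $A\in\V$, there are constants $c,\kappa>0$, depending on $A$ and $\V$, such that
\[
\|\exp(B)-\exp(A)\|\ge c\,(1+\|B\|)^{-\kappa}\,\|B-A\|\qquad\text{for all }B\in\V .
\]
\end{theorem}
\begin{proof}
We use the following case of~\cite[Proposition~3.4]{KM}. Given a finite-dimensional space of real analytic functions on a connected open set, every point is the center of a ball $D$ for which there are $C,\alpha>0$ with
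\[
\operatorname{vol}\{X\in D:|g(X)|<\delta\sup\nolimits_D|g|\}\le C\delta^\alpha
\]
for all $g$ in the space and all $\delta>0$.

Apply this, on a component of $\U$, to the span of the real coordinates of the maps $G_k=K_k-\Pi K_k$, $k\in\R^m$. By Proposition~\ref{prop:key} and $\E=0$, the linear map $k\mapsto G_k|_D$ is injective. Hence there is $c_0>0$ such that, for each nonzero $k\in\Z^m$, some coordinate $g_k$ of $G_k$ satisfies $\sup_D|g_k|\ge c_0$. Take $\delta=|k|^{-\nu}$ with $\nu\alpha>m$. Each $g_k$ is nonzero almost everywhere, so the Borel--Cantelli lemma gives, for almost every $A\in D$, a constant $c_1>0$ with
\begin{equation}\label{eq:dioph}
\dist(K_k(A),\V)\ge c_1|k|^{-\nu}\qquad\text{for all }k\in\Z^m\setminus\{0\}.
\end{equation}
Countably many such balls cover $\U$.

Fix a nonresonant $A\in\U$ that satisfies~\eqref{eq:dioph}. All constants below may depend on $A$. For $B\in\V$, put
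\[
Y=B-A,\qquad\varepsilon=\|\exp(B)-\exp(A)\|,\qquad N=1+\|B\|,
\]
so that $\|Y\|=O(N)$. We prove the inequality with $\kappa=\nu+2$. It is immediate if $N\varepsilon$ exceeds a fixed positive constant, so assume that $N\varepsilon$ is small.

The eigenvalues of $\exp(B)$ then cluster around the distinct points $e^{\im\lambda_j(A)}$. Let $\tilde P_j$ be the spectral projectors of the clusters. Let $\tilde A$ be the logarithm of $\exp(B)$ given by the local branches that send $e^{\im\lambda_j(A)}$ to $\im\lambda_j(A)$; this is the nearby logarithm of~\cite{DAGH} in the unitary setting. The Cauchy integral formula gives $\tilde A=A+O(\varepsilon)$ and $\tilde P_j=P_j(A)+O(\varepsilon)$.

The matrix $K=B-\tilde A=Y+O(\varepsilon)$ commutes with the $\tilde P_j$ and satisfies $\exp(K)=I$. By~\eqref{eq:pert},
\[
\tilde P_jK\tilde P_j=\im\,d\lambda_j(Y)\tilde P_j+O(N\varepsilon).
\]
The eigenvalues of $K$ lie in $2\pi\im\Z$, so $K$ is scalar on the range of each $\tilde P_j$. Thus $K=2\pi\im\sum_jk_j\tilde P_j$ with $k\in\Z^m$ and $|k|=O(N)$. If $k=0$, then $\|Y\|=O(\varepsilon)$, as required. Otherwise, $K_k(A)=Y+O(N\varepsilon)$ with $Y\in\V$. Then~\eqref{eq:dioph} gives $N^{-\nu}=O(N\varepsilon)$, and hence $\|Y\|=O(N^{\nu+2}\varepsilon)$.
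\end{proof}

\subsection{Partial Data and Nonnormal Matrices}

Generic injectivity survives when only a few generic measurements of $\exp(A)$ are available.

\begin{corollary}\label{cor:measure}
Let $r(\V)=0$ and $d=\dim\V$. For almost every real-linear map $M:\C^{n\times n}\to\R^{d+1}$ and almost every $A\in\V$, the only $B\in\V$ with $M(\exp(B))=M(\exp(A))$ is $A$.
\end{corollary}
\begin{proof}
Fix $A$ with $\F(A)=\{A\}$. For each $B\ne A$, the equation imposes $d+1$ independent linear conditions on $M$. The solutions $(B,M)$ with $B\neq A$ thus form a manifold whose dimension is one less than that of the space of all $M$. Its projection to that space is a null set. Fubini's theorem finishes the proof.
\end{proof}

The next statement applies to real matrices that need not be normal.

\begin{corollary}\label{cor:real}
Let $\W\subset\R^{n\times n}$ be a subspace closed under transposition, and let $\V=(\W+\im\W)\cap\fu_n$. If $\V$ has no exceptional factor, then for almost every $A\in\W$,
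\[
\{B\in\W:\exp(B)=\exp(A)\}=A+\{K\in\V_0\cap\W:\exp(K)=I\}.
\]
\end{corollary}
\begin{proof}
The spaces $\V$ and $\W$ have the same complexification $\V_\C$, so $\V_0$ commutes with $\W$. This gives one inclusion.

The complex solutions of $\exp(K)=I$ form countably many similarity classes. For such a class $\mathcal O$, let $\mathcal Z$ be the set of $A\in\V_\C$ that commute with some $K\in\mathcal O\cap\V_\C$ outside the finite set $\mathcal O\cap\V_0$. This set is constructible. If it were Zariski dense in $\V_\C$, it would contain some $A\in\U$ for which equality holds in Theorem~\ref{thm:main}. The corresponding $K$ and its adjoint both commute with $A$, so $K$ is a complex combination of the $P_j(A)$ by Lemma~\ref{lem:proj}. Its eigenvalues are imaginary, so $K\in\V$. Then $K\in\E=\V_0$, a contradiction. Thus $\mathcal Z$ lies in a proper algebraic subset of $\V_\C$, which meets $\W$ in a null set.

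Let $A\in\W$ be nonresonant and outside all the sets $\mathcal Z$. Then $A$ is a polynomial in $\exp(A)$. If $B\in\W$ and $\exp(B)=\exp(A)$, it follows that $B-A$ commutes with $A$ and $\exp(B-A)=I$. Hence $B-A\in\V_0$.
\end{proof}

\section{Applications to Structured Matrices}\label{sec:appl}

This section evaluates the criterion for several families. Whenever $\E=0$ is obtained below, generic injectivity, Theorem~\ref{thm:stable} and Corollary~\ref{cor:measure} all apply. In the opposite direction, the following observation is used.

\begin{lemma}\label{lem:lts}
Let $\V=\W\oplus\W'$ with $[\W,\W']=0$. If $\W$ is a Lie triple system that contains some $K\ne0$ with $\exp(K)=I$, then every fiber is infinite.
\end{lemma}
\begin{proof}
The closure $G$ of the group generated by $\exp([\W,\W])$ is compact and preserves $\W$ under conjugation. Let $X$ be the component of $A$ in $\W$, and let $K'$ maximize $\langle X,\cdot\rangle$ on the $G$-orbit of $K$. Then $\langle Z,[K',X]\rangle=0$ for all $Z\in[\W,\W]$, so $[K',X]=0$. Hence $A+\Z K'\subset\F(A)$.
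\end{proof}

\subsection{Spaces That Generate a Simple Lie Algebra}

\begin{corollary}\label{cor:simple}
Suppose that $\V$ generates a simple Lie algebra $\fl$. Then $\exp$ is generically injective on $\V$ if and only if none of the following holds:
\begin{enumerate}[(i)]
\item $\V=\fl$;
\item $\V$ is the $-1$ eigenspace of an involutive automorphism of $\fl$;
\item $\V$ is isospectral, and the ratios of the nonzero eigenvalues of a unit-norm element are rational.
\end{enumerate}
If (i) and (ii) fail and $\V$ is not isospectral, then $\E=0$.
\end{corollary}
\begin{proof}
The summands in Proposition~\ref{prop:split} generate commuting ideals of $\fl$, so $\V$ is a single factor. If $\E\ne0$, then Lemma~\ref{lem:exc} and Theorem~\ref{thm:rigid} show that $\V$ is isospectral or a Lie triple system. In the first case the flats are the lines, and $r(\V)>0$ is equivalent to (iii). In the second case, $\V\cap[\V,\V]$ is an ideal of $\fl=\V+[\V,\V]$, which gives (i) or (ii). Conversely, in cases (i) and (ii), a flat of $\V$ exponentiates to a compact torus~\cite{Helgason}, so Lemma~\ref{lem:lts} applies.
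\end{proof}

\begin{corollary}\label{cor:codim}
Let $n\ge5$, and let $\V\subset\Skew_n$ have codimension $d$ with $1\le d\le n-2$. Then $\E=0$.
\end{corollary}
\begin{proof}
The Lie algebra $\Skew_n$ is simple. A proper subalgebra of codimension $b$ acts faithfully on its orthogonal complement, since the kernel of that action is an ideal of $\Skew_n$. Hence $\binom n2\le\binom b2+b$, that is, $b\ge n-1$. So $\V$ generates $\Skew_n$.

For an involution of $\Skew_n$ with eigenspaces $\fk$ and $\fp$, the restricted root decomposition gives $\dim\fp-\dim\fk\le\lfloor n/2\rfloor$. Hence $\dim\fk\ge\lfloor(n-1)^2/4\rfloor\ge n-1$, which excludes (ii).

Finally, $\V$ contains a nonzero matrix supported on the first row and column. If $\V$ were isospectral, all its nonzero elements would have rank two. A linear space of decomposable bivectors of $\R^n$ has dimension at most $\max(3,n-1)$, which is less than $\dim\V$.
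\end{proof}

The range of $d$ cannot be enlarged, as the examples $\V=\Skew_n$ and $\V=\Skew_{n-1}$ show.

\subsection{Sparsity Patterns}

For a graph $\Gamma$ on $\{1,\dots,n\}$, let $\V_\Gamma$ be the span of the matrices $E_{ab}=e_ae_b^{\mathrm T}-e_be_a^{\mathrm T}$, where $ab$ runs over the edges.

\begin{corollary}\label{cor:graph}
If some connected component of $\Gamma$ with at least one edge is complete or complete bipartite, then every fiber in $\V_\Gamma$ is infinite. Otherwise $\E=0$.
\end{corollary}
\begin{proof}
Such a component spans a Lie triple system containing $2\pi E_{ab}$, so the first claim follows from Lemma~\ref{lem:lts}.

Suppose that $\E\ne0$. Conjugation by diagonal sign matrices preserves $\V_\Gamma$, and hence $\E$. It acts on the $E_{ab}$ by distinct characters, so $\E$ is spanned by edges. Since $\E$ commutes with its orthogonal complement in $\V_\Gamma$, these edges form a union of components. Let $\Gamma'$ be one of them.

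Let $a,b,c,d$ be the distinct vertices of a path in $\Gamma'$, and suppose that $ad$ is not an edge. For $Z=E_{ac}$, the operator $T_Z$ generates the rotations of the plane spanned by $E_{ab}$ and $E_{bc}$, and it annihilates $E_{cd}$. An element of $H$ therefore carries $E_{ab}+E_{cd}$, of rank four, to $E_{bc}+E_{cd}$, of rank two. This contradicts Lemma~\ref{lem:exc}. Thus the ends of every path with three edges in $\Gamma'$ are adjacent.

If $\Gamma'$ is bipartite, this forces it to be complete bipartite. Otherwise a shortest odd cycle is a triangle. Take a maximal clique containing it. A vertex outside the clique that is adjacent to one of its vertices would be adjacent to all of them, so the clique is $\Gamma'$.
\end{proof}

For example, the canonical geodesics of the Stiefel manifold of $p$-frames in $\R^n$ are generated by the matrices $\left[\begin{smallmatrix}\Omega&-S^{\mathrm T}\\S&0\end{smallmatrix}\right]$ with $\Omega\in\Skew_p$~\cite{EAS}. For $2\le p\le n-2$, the graph is connected, contains a triangle and is not complete. Almost every such generator, however large, is therefore determined by its full $n\times n$ exponential. For the Grassmann manifold, where $\Omega=0$, the graph is complete bipartite and no generator is determined.

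A similar conclusion holds for the space $\W$ of all real matrices with an arbitrary diagonal and with off-diagonal support in a connected undirected graph that is not complete. The space $\V$ of Corollary~\ref{cor:real} has center $\im\R I$, and its traceless part generates $\mathfrak{su}_n$. That part contains two independent diagonal matrices, so it is not isospectral. It is not a Lie triple system either: if $ab$ and $bc$ are edges and $ac$ is not, then $[[E_{ab},E_{bc}],D]$ has a nonzero $(a,c)$ entry for a suitable diagonal $D$. By Corollaries~\ref{cor:simple} and~\ref{cor:real}, almost every $A\in\W$ is the only logarithm of $\exp(A)$ in $\W$.

\subsection{Pauli Hamiltonians}

A Pauli string is a tensor product of $2\times2$ Pauli matrices and identities. Two strings either commute or anticommute. Let $\mathcal P$ be a set of nonidentity strings of the same length, and let $\V$ be the real span of $\im\mathcal P$. Join two strings of $\mathcal P$ by an edge if they anticommute. Call a component of this graph \emph{closed} if, for all $S_1,S_2,S_3$ in it, $[[S_1,S_2],S_3]$ is a possibly zero multiple of a string in it.

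\begin{corollary}\label{cor:pauli}
If some component is closed, then every fiber in $\V$ is infinite. Otherwise $\E=0$, and almost every $A\in\V$ is determined within $\V$ by $\exp(A)$, even if $\exp(A)$ is known only up to a scalar factor.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lts} with $K=2\pi\im S$, where $S$ lies in a closed component.

Suppose that $\E\ne0$. Conjugation by the Pauli group acts on distinct strings by distinct characters. As in Corollary~\ref{cor:graph}, $\E$ is therefore spanned by a union of components. Suppose that one of these is not closed, and let $S_1,S_2,S_3$ witness this. Then $S_1$ and $S_2$ anticommute, and $S_3$ commutes with exactly one of them, say $S_1$. The product $S_1S_2S_3$ anticommutes with $S_3$, so it is not a multiple of a string in another component either.

For $Z=[\im S_1,\im S_2]$, the operator $T_Z$ thus annihilates $\im S_3$, and it generates the rotations of the plane spanned by $\im S_1$ and $\im S_2$. By Lemma~\ref{lem:exc}, the Hermitian matrices $S_1+S_3$ and $S_2+S_3$ have the same spectrum. This is impossible, because $(S_2+S_3)^2=2I$ while $(S_1+S_3)^2=2I+2S_1S_3$. Hence $\E=0$ if no component is closed.

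In that case, the exceptional part of $\V\oplus\im\R I$ is $\im\R I$. Theorem~\ref{thm:main}, applied to this larger space, gives the statement about scalar factors.
\end{proof}

\section{Conclusion}

The generic fiber of the exponential has been determined on every linear space of skew-symmetric or skew-Hermitian matrices. By Theorem~\ref{thm:main}, the periodicity that makes the logarithm multivalued on $\Skew_n$ can persist only in the center, in isospectral factors, and in factors that come from symmetric spaces of higher rank. When these are absent, the linear structure replaces the norm bound of the principal logarithm and the reference point of the nearby logarithm for almost every generator, with the polynomial stability of Theorem~\ref{thm:stable}. The efficient computation of this inverse, and the corresponding classification for spaces of nonnormal matrices, are left open.

\end{document}
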